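# Manufacturing flows on 2-connected networks: a polynomial randomized simplex method or every rational polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (J. Comb. Optim. 15:315–341, 2008) asked whether the simplex method keeps its network efficiency when plants assemble a product from components in fixed proportions. We study this question through a parameter of the transport network and its plant sites, the *thread number*. Each commodity has its own costs and bounds, and the number of components is unrestricted. If the $J$ plants can be arranged in $k$ threads, every basis is represented by trees, one-trees and a $k\times k$ matrix. A randomized simplex method then needs an expected number of pivots polynomial in the number of variables and in $J^k$. If a 2-connected network requires more than $608t^3$ threads, every polytope defined by $t$ additions and bounds on $t$ variables is affinely isomorphic to a feasible region on that network. Hence a family of 2-connected networks either has bounded thread number, and with it a polynomial randomized simplex method, or carries every rational polytope. With at least two components, thread number one characterizes integrality for all integer data.

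**Keywords** Network flows · Manufacturing networks · Simplex method · Universality · Bonds

## 1 Introduction

The network-simplex method is efficient because its bases are spanning trees. When flows have gains, the trees become one-trees and most of the efficiency survives (Ahuja et al. 1993).

Assembly is a more serious change, since it ties several flows together in fixed proportions. Fang and Qi (2003) introduced manufacturing networks to describe such operations, and Mo et al. (2005) and Lu et al. (2006) developed the model. Venkateshan et al. (2008) considered a single product with a fixed recipe and proposed tree-based simplex updates for it. Their aim was to recover the efficiency of the ordinary network-simplex method.

Several results warn against expecting this in general. Networks with proportional-flow nodes can express any linear program (Koene 1982). So can two-commodity flows (Itai 1978; Ding et al. 2022) and three-way transportation problems (De Loera and Onn 2006). Flows with a common marginal also arise in Wasserstein barycenter problems, whose standard formulation is not totally unimodular (Lin et al. 2020). Kong et al. (2013) give sufficient conditions for total unimodularity in the related setting of two-stage stochastic programs.

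The universality constructions above design a network to fit a given linear program. A manufacturer already has its roads and plant sites, while its recipes, prices and capacities change. We therefore ask *which* networks keep a network structure under assembly.

Cut the network into two connected parts, and record the side on which each plant falls. A *threading* arranges the plants in sequences so that, for every such cut, the side changes at most twice in all the sequences together. For $P$ components, $m$ edges and $J$ plants, with separate bounds for each commodity, we prove the following.

1. Given $k$ threads, a simplex iteration takes $O(Pm+kJ+k^3)$ arithmetic operations. A randomized simplex method needs an expected number of pivots polynomial in $P$, $m$ and $J^k$, whatever the numerical data (Theorems 2 and 3).
2. For each $P\ge2$, all vertices are integral for all integer data if and only if one thread suffices. Equivalently, no four plants can be paired by disjoint paths in all three ways (Theorem 4).
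3. If a 2-connected network needs more than $608t^3$ threads, it realizes every bounded system of $t$ additions on $t$ variables, using $O(t)$ components (Theorems 1 and 5).
4. With $P$ unrestricted, a family of connected networks realizes every rational polytope if and only if the thread numbers of its blocks are unbounded (Theorem 6).

The third result is the central one. It shows that the structure behind the first result is the only way for a family of 2-connected networks to avoid containing all of linear programming. The family need not be closed under any operation.

The closest structural result is due to Geelen and Nelson (2017). They show that a matroid with a spanning clique is close to a frame matroid unless it has a large uniform or projective-geometry minor. Our marking argument in Theorem 1 and the wiring in Theorem 5 parallel steps of their proof. Here no spanning clique is given. Lemma 3 supplies a substitute, and Lemma 4 makes the bound polynomial. The graph-theoretic part of Theorem 4 follows the approach of Naves and Shepherd (2018); the case of four terminals is studied by Fabila-Monroy and Wood (2013). Our algorithm uses basis partitioning (Kennington and Helgason 1980), partial sums (Veinott and Wagner 1962) and the pivot bound of Dadush and Hähnle (2016).

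Section 2 gives the model, and Sect. 3 proves the structure theorem. Section 4 treats networks with few threads and Sect. 5 those with many. Section 6 contains examples.

## 2 Model

We use the following notation.

- $G=(V,E)$ = a connected loopless graph with $n$ vertices and $m\ge1$ edges; parallel edges are allowed
- $T\subseteq V$ = the set of plants, with $J=|T|\ge1$
- $N$ = the incidence matrix of a fixed orientation of $G$, so that $(Nf)_v$ is the net inflow at $v$
- $p$ = index of a commodity, where $p=0$ is the product and $p=1,\dots,P$ are the components, $P\ge1$
- $x_j$ = output of plant $j$; we set $x_v=0$ for $v\notin T$ and write $x(S)=\sum_{j\in S}x_j$

We call $(G,T)$ a *layout*. Each component is measured in multiples of the amount needed for one unit of product, and integrality refers to these units. We also reverse the sign of the product flow. The problem is then

$$
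\begin{aligned}
\text{[MF]}\qquad \text{Minimize}\quad & c\cdot x+\sum_{p=0}^P c^p\cdot f^p\\
\text{s.t.}\quad & Nf^p=x-b^p, && p=0,\dots,P,\\
& \underline x\le x\le\overline x,\quad \underline f^p\le f^p\le\overline f^p, && p=0,\dots,P.
\end{aligned}
$$

Here $b^0$ is the demand and $b^1,\dots,b^P$ are the supplies, all with the same total. Bounds are finite. An *instance* on a layout is a choice of $P$ and of these data.

Zero bounds close an edge to a commodity. A choice among suppliers is expressed by a source vertex joined to them, which counts as part of $G$. The model of Venkateshan et al. (2008) is thus a special case.

A set $X\subset V$ is a *side* if $G[X]$ and $G[V\setminus X]$ are nonempty and connected. For $W\subseteq T$, a *$W$-trace* is $\emptyset$, $W$, or a set $X\cap W$ with $X$ a side. A *trace* is a $T$-trace.

Two disjoint connected subgraphs can always be grown until they partition $V$. Hence a nonempty proper subset $S$ of $W$ is a $W$-trace exactly when $S$ and $W\setminus S$ lie in vertex-disjoint connected subgraphs.

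**Definition** Partition $T$ into sequences, called *threads*. A *link* is a pair of consecutive plants of a thread. A set *cuts* a pair if it contains exactly one of its members. The partition is a *threading* if every trace cuts at most two links. The *thread number* $\tau(G,T)$ is the least number of threads in a threading.

Deleting plants from a threading leaves a threading. Thus $\tau(G,W)\le\tau(G,T)$ for $W\subseteq T$.

For a block $B$ of $G$ and a vertex $v$ of $B$, let $U_{B,v}$ be the set of plants whose paths to $B$ first meet it at $v$. Let $T_B=\{v:U_{B,v}\ne\emptyset\}$, and put
$$\tau^*(G,T)=\max_B\tau(B,T_B).$$
If $G$ is 2-connected, then $\tau^*=\tau$.

Traces matter because each commodity can bound the output of one trace.

**Lemma 1** *Let $S_0,\dots,S_P$ be $W$-traces other than $\emptyset$ and $W$, and let $D\ge0$ and $\lambda_p\le\mu_p$ be integers. There is an instance with integer data for which $(x,f)\mapsto x$ maps the feasible region bijectively onto*
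$$\{x\in\mathbb R^W_{\ge0}:\ x(W)=D,\ \ \lambda_p\le x(S_p)\le\mu_p\ \text{ for all }p\}.$$
*Integer points correspond to integer points.*

*Proof* Bound the outputs by $[0,D]$ on $W$ and fix them to zero elsewhere. For commodity $p$, choose a side $X$ with $X\cap W=S_p$, spanning trees of $G[X]$ and $G[V\setminus X]$, and an edge $e$ between them. Let $b^p$ equal $D$ at the end of $e$ outside $X$ and zero elsewhere.

Give the tree edges bounds $[-D,D]$, bound the flow into $X$ along $e$ by $[\lambda_p,\mu_p]$, and close all other edges. Each open edge then carries, up to sign, the total output beyond it. In particular $e$ carries $x(S_p)$, and the other bounds hold automatically. □

## 3 Graph-theoretic properties of layouts

We show that a 2-connected layout with large thread number contains one of two configurations.

**Definition** A *$q$-fork* is a set $W$ consisting of three disjoint sequences of $q$ plants and one further plant. Every union of three initial segments, one from each sequence and possibly empty, must be a $W$-trace.

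**Definition** A *ring* is a cyclically ordered set $W$ of at least three plants in which every interval is a $W$-trace. A *gap* is a pair of cyclically consecutive plants. A *$q$-switch* is a ring together with $W$-traces $S_1,\dots,S_q$ and sets $\Gamma_1,\dots,\Gamma_q$ of three gaps each. The trace $S_h$ must cut every gap in $\Gamma_h$ and no gap in $\Gamma_{h'}$ for $h'\ne h$.

Any three or more plants on a cycle form a ring. A switch remains a switch when $W$ is restricted to the plants occurring in the sets $\Gamma_h$, so we may assume $|W|\le6q$.

**Lemma 2** *Let $a_1,b_1,\dots,a_{2q},b_{2q}$ be a ring $W$. If the plants $b_i$ can be partitioned into $q$ pairs that are $W$-traces, there is a $q$-switch.*

*Proof* Each gap contains exactly one $b_i$. So each pair cuts four gaps, and different pairs cut different gaps. □

**Lemma 3** *A 2-connected layout has a $q$-fork, a $q$-switch, or a cycle containing all but at most $12q^3$ plants.*

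*Proof* Take a cycle $C$ and an edge $ss'$ of $C$. Let $R$ be the path $C-ss'$. Whenever we find a cycle with more plants than $C$, we start again with that cycle. This happens at most $J$ times.

We first construct the ordering of Lempel et al. (1967). Order $R$ from $s$ to $s'$ and extend $C$ to an open ear decomposition. Insert the interior of each ear, in path order, immediately after its earlier end. Direct every edge of $G-ss'$ forward. The orientation is acyclic, $R$ is directed, and every vertex lies on a directed $s$–$s'$ path.

Order the plants outside $C$ by reachability. Suppose they contain an antichain $W$ of size $3q+1$. For a nonempty proper subset $S$ of $W$, let $X$ be the set of vertices that can reach $S$. Every vertex of $X$ is reached from $s$ within $X$, and every other vertex reaches $s'$ outside $X$. So $X$ is a side with $X\cap W=S$. All subsets of $W$ are therefore $W$-traces, and we have a $q$-fork.

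Otherwise, by Dilworth's theorem, $3q$ directed $s$–$s'$ paths cover the plants outside $C$. Let $R'$ be one of them. It suffices to show that $R'$ has at most $4q^2$ plants outside $C$, or to find a fork or a switch.

The common vertices of $R$ and $R'$ occur in the same order on both paths. The two subpaths between consecutive common vertices form a *bead* if the subpath of $R'$ has an interior plant.

Consider a bead whose subpath of $R'$ has $\ell$ interior plants. Its ends divide $C$ into two arcs. Each arc has at least $\ell$ interior plants, since otherwise replacing it gives a cycle with more plants. If $\ell>q$, we have three internally disjoint paths with common ends and more than $q$ interior plants each. Reading the plants from one end gives a $q$-fork. So we may assume $\ell\le q$ for every bead.

Suppose there are at least $4q$ beads. Taking every second one gives $2q$ vertex-disjoint beads. Let bead $h$ run from $u_h$ to $v_h$, and choose interior plants $a_h$ and $b_h$, one on each of its two paths. Define two sets:

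- $A_h$ is the path of the bead through $a_h$, without $v_h$.
- $B_h$ is the path through $b_h$, without $u_h$, together with the vertices of $C$ strictly between $v_h$ and $u_{h+1}$. Indices are cyclic.

The sets $A_1,B_1,\dots,A_{2q},B_{2q}$ are disjoint and connected, and cyclically consecutive sets are adjacent. So $a_1,b_1,\dots,a_{2q},b_{2q}$ is a ring $W$. The same argument applies with the two paths of bead $h$ exchanged, and shows that $\{b_{h-1},b_h\}$ is a $W$-trace. Taking all even $h$, Lemma 2 gives a $q$-switch.

In the remaining case there are fewer than $4q$ beads, and $R'$ has fewer than $4q^2$ plants outside $C$. □

**Lemma 4** *Let $W$ be the ring of all plants on a cycle $C$. If some $W$-trace cuts at least $8q$ gaps, there is a $q$-switch.*

*Proof* Let $X$ be a side giving this trace. At least $4q$ plants $b\in W\cap X$ have their successor $b^+$ outside $X$. For each such $b$, let $I_b$ be the maximal subpath of $C$ that starts at $b$, runs forward, and stays in $X$. These paths are disjoint, and each has a neighbor outside $X$.

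In $G[X]$, contract each $I_b$ to a terminal, and take a minimal tree containing the terminals. Its leaves are terminals, and they outnumber the vertices of degree at least three. We can therefore choose $2q$ terminals of degree at most two.

Pair the chosen terminals so that the tree paths joining the pairs have minimum total length. These paths are edge-disjoint, since two paths sharing an edge could be shortened by exchanging partners. No path passes through a chosen terminal of another pair, because that terminal would have degree at least three.

Let $W'$ consist of the chosen plants $b$ and their successors. These alternate around $C$. The path for a pair $\{b,b'\}$ expands to a connected subgraph of $G[X]$ containing $b$ and $b'$. The set $V\setminus X$, together with the paths $I_{b''}$ of the other chosen plants, is connected. It avoids that subgraph and contains the rest of $W'$. So every pair is a $W'$-trace, and Lemma 2 applies. □

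**Theorem 1** *For every $q\ge1$, a 2-connected layout has a $q$-fork, a $q$-switch, or a threading with at most $76q^3$ threads. One of these can be found in polynomial time.*

*Proof* By Lemma 3, we may assume that a cycle misses at most $12q^3$ plants. Let $W$ be the set of plants on it. If $|W|\le2$, make every plant a thread by itself.

Otherwise, begin with all gaps of $W$ unmarked. At step $h$, look for a $W$-trace $S_h$ that cuts three unmarked gaps. Call these three gaps $\Gamma_h$, and mark every gap cut by $S_h$. By Lemma 4, we may assume that each $S_h$ cuts fewer than $8q$ gaps.

Suppose the process lasts $8q^2$ steps. The sets $\Gamma_h$ are disjoint, and $S_h$ cuts no gap of a later set. Join $h$ to an earlier index $h'$ if $S_h$ cuts a gap of $\Gamma_{h'}$. Each index has fewer than $8q$ earlier neighbors, so greedy coloring uses at most $8q$ colors. Some color class has $q$ indices, and these give a $q$-switch.

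If the process stops sooner, fewer than $64q^3$ gaps are marked, and every trace cuts at most two unmarked gaps. Break the cyclic order at the marked gaps, or at any one gap if none is marked. Make each plant outside $W$ a thread by itself. This is a threading with at most $76q^3$ threads.

To find $S_h$, try every triple of unmarked gaps and every way of separating their ends. Each trial asks for two disjoint connected subgraphs containing at most six prescribed vertices. For a bounded number of prescribed vertices, this problem is solvable in polynomial time (Robertson and Seymour 1995). All other steps are constructive, and they supply a side for each trace of the fork or switch. □

## 4 Simplex algorithm for layouts with few threads

Fix a layout and a threading with $k$ threads. For the link $e=(a_i,a_{i+1})$ of a thread $A=(a_1,\dots,a_r)$, put $y_e=x(\{a_1,\dots,a_i\})$. Put $z_A=x(A)$.

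The change of variables $x\mapsto(y,z)$ and its inverse have entries $0,\pm1$. They and their transposes can be applied in $O(J)$ operations. Summation by parts gives

$$
x(S)=\sum_{e=(a,a')}\bigl(\mathbf 1_S(a)-\mathbf 1_S(a')\bigr)\,y_e+\sum_A\mathbf 1_S(\text{last plant of }A)\,z_A. \tag{1}
$$

If $S$ is a trace or a singleton, at most two $y$-variables occur in (1).

### 4.1 Representing a basis

A *working matrix* is a nonsingular $J\times J$ matrix whose rows are indicator vectors of traces or singletons. In the variables $(y,z)$ it takes the form $[Y\ Z]$. Each row of $Y$ has at most two nonzero entries, equal to $\pm1$, and $Z$ is a $0/1$ matrix with $k$ columns.

**Lemma 5** *Let $M$ be a working matrix, given as $[Y\ Z]$.*

*(a) A system with matrix $M$ or $M^{\mathsf T}$ can be solved in $O(kJ+k^3)$ operations.*

*(b) Some nonzero multiple of $M^{-1}$ is an integer matrix with entries of absolute value $(2J)^{O(k)}$.*

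*Proof* Regard the links as nodes, and the rows of $Y$ with two nonzero entries as signed edges. Take a spanning tree of each component. Its rows have a one-dimensional kernel on that component, spanned by a $\pm1$ vector. Since $Y$ has independent columns, some further row does not vanish on this vector. Adding that row gives a nonsingular one-tree.

In $O(J)$ operations we have selected a nonsingular submatrix $Y_1$ of order $J-k$. Systems with $Y_1$ or its transpose are solved by tree traversal in $O(J)$ operations. Solving for unit right-hand sides shows that $Y_1^{-1}$ has entries in $\{0,\pm\frac12,\pm1\}$.

Write
$$[Y\ Z]=\begin{pmatrix}Y_1&Z_1\\Y_2&Z_2\end{pmatrix},\qquad \Sigma=Z_2-Y_2Y_1^{-1}Z_1 .$$
The nonsingular $k\times k$ matrix $\Sigma$ is computed in $O(kJ)$ operations, and block elimination proves (a).

The matrix $2\Sigma$ has integer entries of absolute value at most $4J$. Its determinant and cofactors are therefore at most $(4Jk)^k$ in absolute value. By the block inverse formula and $k\le J$, the matrix $4\det(2\Sigma)M^{-1}$ has the property in (b). □

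**Theorem 2** *Given a threading with $k$ threads and any basis of [MF], the basic solution, the potentials, all reduced costs, and the direction and ratio test for an entering variable can be computed in $O(Pm+kJ+k^3)$ arithmetic operations.*

*Proof* The equations of [MF] have rank $(P+1)(n-1)+1$. The basic edges of commodity $p$ form a forest. Extend it to a spanning tree $H_p$. By counting, the total number of added edges is one less than the number of basic outputs.

For $e\in H_p$, let $X_{p,e}$ be the component of $H_p-e$ that $e$ enters. This is a side. Form a matrix $M$ with the following rows:

- one for $T$;
- one for $X_{p,e}\cap T$, for each added edge $e$ of each $H_p$;
- one for $\{j\}$, for each nonbasic output $x_j$.

Then $M$ is square. A nonzero vector in its kernel, routed along the trees, would be a dependency among the basic columns. So $M$ is a working matrix.

To compute $Y$, walk in each $H_p$ between the two plants of every link, using predecessor and depth indices. An edge $e$ lies on such a walk exactly when $X_{p,e}$ cuts the link. Each edge is therefore visited at most twice, and the walks cost $O(Pn)$ in total. The signs in $Y$ and the entries of $Z$ come from constant-time ancestor tests.

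A primal system has the form $Nf^p-x=r^p$, with the nonbasic variables zero. Summing over $V$ and over $X_{p,e}$ gives
$$x(T)=-r^p(V),\qquad f^p_e=x(X_{p,e})+r^p(X_{p,e}).$$
Setting the flows on added edges to zero gives a system in $x$ with matrix $M$. The remaining flows follow by tree traversal.

For the dual system, first compute potentials that give zero reduced cost to all edges of each $H_p$. Basic edges keep zero reduced cost if we add a constant, or a multiple of $\mathbf 1_{X_{p,e}}$ for an added edge $e$. Take as unknowns these multiples, the sum of the constants, and the reduced costs of the nonbasic outputs. The equations for the outputs then have matrix $M^{\mathsf T}$, up to column signs.

Lemma 5(a) solves both systems. Pricing and the ratio test take $O(Pm)$ operations. □

### 4.2 The number of pivots

Let $K$ be the space of vectors $(\xi,\varphi)$ with $N\varphi^p=\xi$ for all $p$. Let $K_0\subseteq K$ be the subspace on which $\xi(A)=0$ for every thread $A$. A nonzero vector of a space is *elementary* if its support is minimal under inclusion.

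**Lemma 6** *(a) Every elementary vector of $K$ is a multiple of an integer vector with entries of absolute value $(2J)^{O(k)}$.*

*(b) Every elementary vector of $K_0$ is a multiple of a vector with entries in $\{0,\pm1,\pm2\}$.*

*Proof* Let $g=(\xi,\varphi)$ be elementary. If the support of some $\varphi^p$ contains a cycle, then $g$ is a circulation around that cycle, and both claims hold.

Otherwise $\xi\ne0$. Extend the support of each $\varphi^p$ to a spanning tree. Every $\xi'$ with $\xi'(T)=0$ extends uniquely to a vector of $K$ with flows on these trees. Each coordinate of that vector is $\pm\xi'(S)$ for a trace or singleton $S$. Impose $\xi'(T)=0$, and impose $\xi'(S)=0$ for each coordinate at which $g$ vanishes. In case (b), also impose zero thread totals. By minimality, $\xi$ spans the solution space.

For (a), choose $J-1$ independent equations, and append a row $\{j\}$ with $\xi_j\ne0$. This gives a working matrix $M$, and $\xi$ is a multiple of a column of $M^{-1}$. Apply Lemma 5(b).

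For (b), by (1) each nontrivial equation reads $y_e=0$ or $y_e=\pm y_{e'}$. The vector of signs of $y$ is also a solution, so we may scale $y$ to have entries $0,\pm1$. Now (1) gives the claim. □

We use the following result of Dadush and Hähnle (2016). Let a polytope in $\mathbb R^d$ be given by $d'$ inequalities. Suppose that, among any $d$ independent constraint rows, each has distance at least $\eta$ times its norm from the span of the others. Then their randomized shadow simplex method reaches an optimal vertex from a given vertex in $O(d^3\eta^{-1}\log(d/\eta))$ expected pivots. Finding a first vertex multiplies this bound by $O(d')$.

**Theorem 3** *On a layout with thread number at most $k$, a randomized simplex method solves [MF] in $(Pm)^{O(1)}(2J)^{O(k)}$ expected pivots. The bound does not depend on the recipe, costs, supplies, demands or capacities.*

*Proof* Let $\kappa=(2J)^{O(k)}$ be the bound in Lemma 6(a), and let $d=\dim K=O(Pm)$. Fix a basis, and write each variable as $a_i\cdot w$ plus a constant, where $w\in\mathbb R^d$ lists the nonbasic variables. The constraint rows are the vectors $\pm a_i$.

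Each column of the matrix with rows $a_i$ is an elementary vector of $K$ with an entry equal to one. Hence $\|a_i\|\le\kappa\sqrt d$.

Take $d$ independent rows, and let $w\ne0$ be orthogonal to all of them except $a_i$. The corresponding vector $g\in K$ is elementary, and the entries of $w$ are among its entries. The distance from $a_i$ to the span of the other rows is
$$\frac{|g_i|}{\|w\|}\ge\frac1{\kappa\sqrt d}.$$
The cited result applies with $\eta=1/(\kappa^2d)$. □

### 4.3 One thread

Call four plants *tangled* if, for each of their three pairings, two vertex-disjoint paths join the pairs.

**Theorem 4** *For a layout and any fixed $P\ge2$, the following are equivalent.*

*(a) Every instance with $P$ components and integer data has only integral vertices.*

*(b) No four plants are tangled.*

*(c) The thread number is one.*

*Proof* (c)⇒(a). Every trace is an interval of the thread or the complement of one. In the matrix $M$ of Theorem 2, use the row $T$ to replace complements by intervals. The resulting interval matrix is totally unimodular, so $\det M=\pm1$. All basic solutions are integral.

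(a)⇒(b). If $a,b,c,d$ are tangled, use Lemma 1 to impose
$$x_a+x_b=x_a+x_c=x_a+x_d=1,\qquad x_a+x_b+x_c+x_d=2,$$
repeating a constraint if $P>2$. The only solution has all four outputs equal to $\frac12$.

(b)⇒(c). By induction on $n$, we find a cyclic order of $T$ in which every trace is an interval. Breaking this order anywhere gives one thread. We may assume $J\ge4$.

Suppose $G=G_1\cup G_2$, where the two connected parts are smaller than $G$ and share only a vertex $v$. Every side avoiding $v$ is a side of one part. If some $G_i-v$ has no plant, apply induction to the other part.

Otherwise, make $v$ a plant in both parts. This creates no tangled set, because a path ending at $v$ can be extended to a plant in the other part. Induction gives cyclic orders $(v,\sigma_1)$ and $(v,\sigma_2)$. Use $(v,\sigma_1,\sigma_2)$, omitting $v$ if $v\notin T$.

Now let $G$ be 2-connected, and let $C$ be a cycle with the most plants. Suppose a plant $w$ is outside $C$. Take a path through $w$ that meets $C$ exactly in its two distinct ends, and let $\Theta$ be its union with $C$. By maximality, the two arcs of $C$ have interior plants $a$ and $b$.

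The graph $\Theta-\{a,b,w\}$ has two components, each adjacent to $a$, $b$ and $w$. So a fourth plant that can reach either component in $G-\{a,b,w\}$ forms a tangled set with these three. Hence $C$ has only two plants. Moreover, two internally disjoint paths from a fourth plant to distinct vertices of $\Theta$ must end in $\{a,b,w\}$. This gives a cycle with at least three plants, a contradiction.

Thus $C$ contains $T$. A trace that is not an interval separates $a,c$ from $b,d$ for some plants $a,b,c,d$ in cyclic order. The cycle supplies the other two pairings, contrary to (b). □

## 5 Layouts that carry every polytope

An *addition polytope of size $t$* is a nonempty polytope in variables $u_1,\dots,u_r$, with $r\le t$. It is defined by integer lower and upper bounds and at most $t$ equations $u_i+u_j=u_l$. Indices may repeat, and every variable must occur in an equation.

Every nonempty polytope given by an integer system of encoding length $\ell$ is affinely isomorphic to an addition polytope of size $O(\ell)$. This is the standard binary expansion (Itai 1978; De Loera and Onn 2006). Introduce a zero variable by $u_0+u_0=u_0$, and add $u_i+u_0=u_i$ for each original variable. Build each left-hand side by negating, doubling and adding. Every new variable is a linear function of the original ones, so it can be given finite bounds.

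### 5.1 Many threads

**Theorem 5** *If $\tau^*(G,T)>608t^3$, every addition polytope of size $t$ is affinely isomorphic to the feasible region of an instance on $(G,T)$ with integer data and $O(t)$ components. The isomorphism matches integer points, and the instance can be computed in polynomial time.*

*Proof* Apply Theorem 1 with $q=2t$ to a block $B$ attaining $\tau^*$. We obtain a $2t$-fork or a $2t$-switch in $(B,T_B)$. A side of $B$ extends to a side of $G$ by keeping with each vertex everything attached to $B$ there. Replacing each $v\in T_B$ by one plant of $U_{B,v}$ therefore gives a fork or switch $W$ in $(G,T)$.

Consider vectors $\xi\in\mathbb R^W$ with $\xi(W)=0$. We express the additions by $O(t)$ equations $\xi(S)=0$ on $W$-traces. Each $u_i$ will equal $\xi(R_i)$ for a $W$-trace $R_i$.

*Fork.* Shorten the three sequences to length $r$, and let $\alpha_i,\beta_i,\gamma_i$ be their partial sums. The extra plant absorbs the total, so these are free coordinates. For all $i$, impose
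$$\alpha_i+\gamma_i=0,\qquad \beta_i+\gamma_i=0.$$
Thus $\alpha_i=\beta_i=-\gamma_i$, and we call this value $u_i$. For each addition, impose $\alpha_i+\beta_j+\gamma_l=0$.

*Switch.* We may assume $|W|\le12t$. Since $S_1$ cuts an even number of gaps, it cuts a gap $g_0\notin\Gamma_1$. This gap lies in no $\Gamma_h$. For each gap $g$, let $y_g$ be the sum of $\xi$ over the interval from $g_0$ forward to $g$, with $y_{g_0}=0$. The other $y_g$ are free coordinates, and $\xi(S)$ is a signed sum of the $y_g$ over the gaps cut by $S$.

Since intervals are $W$-traces, we can impose $y_g=0$ or $y_g=y_{g'}$ for any gaps. So we may label the gaps with variables or with zero, and force each $y_g$ to equal its label. Label all gaps outside the sets $\Gamma_h$ with zero. Then $\xi(S_h)$ is a signed sum of the three labels on $\Gamma_h$. Impose $\xi(S_h)=0$ for all $h$.

Give each addition $u_i+u_j=u_l$ two indices $h$. If the signs for one of them are mixed, label its gaps to obtain $\pm(u_i+u_j-u_l)$. If neither has mixed signs, use the labels $(u_i,u_j,v)$ and $(v,u_l,0)$, with a new variable $v$. Label all unused gaps with zero.

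In both cases the solutions $\xi$ correspond bijectively to the solutions $u$ of the additions. Each $\xi_w$ is a signed sum of at most two entries of $u$, so integer points correspond.

Let $\Lambda\ge1$ be an integer at least as large as every bound in absolute value. Put $x_w=2\Lambda+\xi_w$ and $D=2\Lambda|W|$. The bounds on $u_i$ become bounds on $x(R_i)$, and together with the equations they imply $x\ge0$. Lemma 1 gives the instance. □

**Corollary 1** *For a 2-connected layout with thread number $\tau$, a threading with $O(\tau^3\log^3(2\tau))$ threads can be found in polynomial time.*

*Proof* Run Theorem 1 with $q=2t$ for $t=1,2,\dots$ until it returns a threading. Suppose it returns a fork or a switch $W$ for some $t\ge2$, where $|W|\le12t$. The preceding construction realizes on $(G,W)$ the segment $u_{i+1}=u_i+u_i$ $(i<t)$, $0\le u_i\le2^{i-1}$.

The direction of this feasible region is an elementary vector, and it satisfies $\xi(R_t)=2^{t-1}\xi(R_1)\ne0$. Lemma 6(a), applied to $(G,W)$, gives $2^{t-1}\le(24t)^{O(\tau)}$. Hence $t=O(\tau\log(2\tau))$. □

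### 5.2 The dichotomy

It remains to show that few threads exclude some polytope, however large the network and the number of components.

**Lemma 7** *Let $\tau^*(G,T)\le k$. Suppose a feasible region on $(G,T)$ has dimension $d=k+2$, and any $d$ of its facet normals are linearly independent. Then it has at most $(k+1)7^d$ facets.*

*Proof* Suppose it has more. The direction space $L$ of its affine hull is obtained from $K$ by setting some coordinates to zero. For each facet, choose a coordinate whose bound defines it. Any $d$ of these *facet coordinates* are independent as functionals on $L$.

*Reduction to one block.* Form the tree whose nodes are the blocks and the vertices of $G$, each block being joined to its vertices. Place each flow coordinate at its block and each output coordinate at its plant. A tree edge $(B,v)$ divides the coordinates into two parts.

For a vector of $K$, the net inflow at $v$ along the edges of $B$ equals $\theta_{B,v}=\xi(U_{B,v})$ for every commodity. A vector of $L$ with $\theta_{B,v}=0$ therefore splits into two vectors of $L$, one supported on each part. The subspaces of $L$ supported on the two parts thus have total dimension at least $d-1$. Equivalently, the ranks of the two sets of coordinate functionals sum to at most $d+1$. It follows that one part has at most one facet coordinate.

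Direct each tree edge away from that part, and let $\nu$ be a sink. For any branch at $\nu$, the facet coordinates outside it span the dual of $L$. So no nonzero vector of $L$ is supported in that branch. By the splitting property, every coordinate in the branch is, on $L$, a multiple of the corresponding $\theta$.

Call the coordinates at $\nu$, together with the incident values $\theta$, the *local coordinates*. They determine a vector of $L$. They are restricted only by the conservation equations at $\nu$ and by some of them being identically zero. Indeed, a branch whose $\theta$ is not identically zero can be scaled to give it any value.

If $\nu$ is a vertex, there is just one conservation equation. Then at most $d+1$ local coordinates are nonzero, and there are at most $d+1$ facets, a contradiction. So $\nu$ is a block $B$. We may now regard $L$ as the space $K$ of $(B,T_B)$ with some coordinates set to zero. The facet coordinates, after scaling, are among its coordinates.

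*One block.* Take a threading of $(B,T_B)$ with at most $k$ threads. Then $L_0=L\cap K_0$ has codimension at most $k$ in $L$. Choose coordinates forming a basis of the dual of $L_0$. The corresponding basis vectors of $L_0$ are elementary in $K_0$, and each has an entry equal to one. By Lemma 6(b), their entries lie in $\{0,\pm\frac12,\pm1,\pm2\}$.

The coordinates therefore have at most $7^d$ different restrictions to $L_0$. Facet coordinates with the same restriction span a space of dimension at most $k+1<d$, so there are at most $k+1$ of them. This gives at most $(k+1)7^d$ facets, a contradiction. □

**Theorem 6** *Let $\mathcal F$ be any family of layouts, with the number of components unrestricted.*

*(a) Every nonempty rational polytope is affinely isomorphic to a feasible region on some member of $\mathcal F$ if and only if $\tau^*$ is unbounded on $\mathcal F$.*

*(b) If all members are 2-connected, exactly one of the following holds.*

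- *The thread number is bounded. Then a randomized simplex method solves [MF] in $(Pm)^{O(1)}$ expected pivots. After polynomial-time preprocessing of the layout, the computations of Theorem 2 take $O(Pm)$ operations.*
- *Every nonempty rational polytope is affinely isomorphic to a feasible region on some member of $\mathcal F$.*

*Proof* If $\tau^*$ is unbounded, apply Theorem 5.

Suppose $\tau^*\le k$ throughout $\mathcal F$, and let $d=k+2$. Choose more than $(k+1)7^d$ rational points on the unit sphere of $\mathbb R^d$, with any $d$ linearly independent and with the origin interior to their convex hull. This is possible because rational points are dense on the sphere. The polar of the convex hull is a rational polytope with these points as facet normals. Lemma 7 excludes it, which proves (a).

For (b), we have $\tau^*=\tau$. Combine (a) with Theorems 2 and 3 and Corollary 1. □

## 6 Example problems

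**Plants along a coast.** Let $G$ be planar with all plants on one face. No four plants are tangled, so $\tau=1$ and the problem is integral for any number of components. Adding $s$ inland plants gives $\tau\le s+1$.

**Two roads with crossed ends.** Subdivide two opposite edges of $K_4$ by plants $a_1,\dots,a_r$ and $b_1,\dots,b_r$, with $r\ge2$. The cut of a side that crosses one of these roads twice has no other edge. So the two roads form a threading. Two plants from each road are tangled, and hence $\tau=2$.

Theorem 3 applies to this family, although its integer problem is NP-hard. To see this, shift the outputs as in Theorem 5 and fix both road totals of $\xi$ to zero. For the partial sums $\alpha_i$ and $\beta_j$, both $\alpha_i+\beta_j$ and $\alpha_i-\beta_j$ are sums over traces. Given a graph on $r-1$ vertices, use Lemma 1 to impose $\alpha_i=\beta_i\in[0,1]$ for every vertex and $1\le\alpha_i+\beta_j\le2$ for every edge $ij$. Minimizing $\sum_i\alpha_i$ in integers is the vertex cover problem.

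**Three parallel roads.** Join two junctions by three roads with $t+1$ interior plants each. This layout contains a $t$-fork, which suffices for the construction in Theorem 5. Every nonempty rational polytope therefore occurs on a series-parallel network with only two independent cycles.

**The supplier–assembler model.** In the model of Venkateshan et al. (2008), take five assemblers, one customer with demand 6, and three components with unit recipe coefficients. For $p=1,2,3$, one supplier ships exactly 2 units of component $p$, to assemblers $1$ and $p+1$ only. A second supplier serves only the other three assemblers. The feasible outputs are
$$(s,\ 2-s,\ 2-s,\ 2-s,\ 2s),\qquad 0\le s\le2.$$
The only feasible direction changes product flows at two different rates. The pivots in Sect. 4.3 of that paper change all affected product flows by the same amount, so they do not cover this case. Our proofs do not use that paper's description of bases.

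## 7 Conclusion

For single-product assembly on 2-connected networks, with separate commodity bounds and any number of components, the thread number separates two kinds of families. When it is bounded, bases are handled by tree traversals and a matrix of bounded order, and the expected number of pivots is polynomial. When it is unbounded, every rational polytope occurs as a feasible region. The latter is a statement about structure, and we do not claim a lower bound on running time.

Three questions remain. We do not know whether the cubic bound in Theorem 1 can be made linear. For networks with cut vertices, bounded $\tau^*$ excludes universality, but our pivot bound requires bounded $\tau$. Finally, Theorem 5 lets the number of components grow, and the classification for a fixed number may be different.
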